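# Eliminating Time and Location from the Verification of Cyber-Physical Security Protocols: Finitely Many Participants, Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying a cyber-physical security protocol means quantifying over timestamps, over the positions of the participants, and over the number and positions of the intruders. For distance bounding and some related properties, these quantifiers have been removed by arguments specific to the property. We remove them for every class of network topologies, every restriction on where intruders may stand, and every translation-invariant time test. We work with stationary, instantly computing Timed Intruders and make two restrictions: the honest agents stay at finitely many locations, and boundedly many time measurements are causally interleaved. The physically possible executions are then exactly those that avoid a finite set of causal patterns, and a bounded number of intruders suffices. Neither the patterns nor the bound depends on the protocol, its cryptography or its number of sessions. When the physical assumptions are semialgebraic, the patterns and the least sufficient number of intruders are computable, and it is decidable whether one set of assumptions is complete for another. Neither restriction can be dropped.

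## 1 Introduction

Symbolic verification tools reason about which messages can be derived and in which order events occur. Cyber-Physical Security Protocols (CPSP) also depend on when and where the events occur. The simplest example is distance bounding:

$$V \longrightarrow P : m \qquad\qquad P \longrightarrow V : m'$$

The verifier $V$ times this exchange and concludes that the prover $P$ is nearby. In secure positioning, several verifiers combine such measurements to confirm that $P$ is at a claimed point. A security proof must cover every arrangement of the participants and every coalition of intruders.

Nigam, Talcott and Urquiza [16] showed that one Timed Intruder next to each participant is enough. This leaves the timestamps and the positions of the participants in the model. It also needs intruders to be allowed next to the participants, which distance fraud and guarded zones exclude. Later work went further for particular properties. Mauw et al. [14] showed that secure distance bounding is equivalent to a statement about the order of events. Debant et al. [8] found small complete topologies for attacks on proximity. Gil-Pons et al. [11] treated distant attackers. Each of these results needed its own argument.

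This paper addresses the general question: *for which physical assumptions can time and location be eliminated, and how many intruders are then needed?* There are reasons to expect a negative answer. Distances range over a continuum. If two agents may be arbitrarily close, arbitrarily many messages fit into one timed exchange. Moreover, an intruder kept outside a guarded zone has no single best position.

We show that the answer is nevertheless positive. A *specification* is any class of network topologies, each with a region open to intruders and with translation-invariant time tests. The *overlap* of an execution is the size of its largest group of causally interleaved time measurements. Fix finitely many stationary participants, a specification and a bound on the overlap.

Our first contribution (Theorem 1) is that a finite set of forbidden causal patterns then characterizes the physically possible executions. A protocol has a timed attack if and only if it has an ordinary Dolev-Yao attack that avoids the patterns. A bounded number of intruders always suffices. The patterns and the bound serve all protocols at once, with any number of sessions.

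Our second contribution is to make this effective for semialgebraic specifications. These include Euclidean space with guarded zones and unknown positions. We compute the patterns and the least sufficient number of intruders. We also decide whether one such specification is complete for another (Theorem 2). Thus, for a given number of participants and a given overlap, a proposed reduction between them can be checked by an algorithm.

Finiteness comes from Kruskal's tree theorem, and we give no complexity bound. The resulting untimed verification problem remains undecidable in general.

Section 2 defines specifications and Section 3 the intruder model. Section 4 states the Causal Completeness Problem and solves it. Section 5 gives examples and shows that the restrictions are needed. Section 6 discusses related and future work.

## 2 A Specification Language for Physical Assumptions

### 2.1 Bundles and Diagrams

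Fix a finite set $\mathcal P$ of *participants*. A participant stands for a place, at which any number of honest agents and sessions may run. The label $\mathsf{ti}$ stands for the intruders.

We use ordinary untimed bundles [19]. A bundle is a finite acyclic graph made of initial segments of strands. Its edges join consecutive nodes of a strand, and join each receive node to exactly one node that sends the same message. Each strand belongs to a participant or is an intruder strand.

Fix also a finite set of *tests*. Each test $\mu$ has a nonempty list of participants, of length $m_\mu$. A *measurement* of type $\mu$ is an $m_\mu$-tuple of nodes belonging to these participants. For example, the challenge and response nodes of a verifier session form a measurement. The protocol designates the measurements of a bundle. All time constraints, whether of the protocol or of the property, are constraints on measurements.

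**Definition 1.** A *diagram* is a finite directed graph with node labels in $\mathcal P\cup\{\mathsf{ti}\}$, together with a set of measurements in which no node appears twice. We write $x\le y$ if there is a directed path, possibly empty, from $x$ to $y$. A *morphism* is a map on nodes that preserves labels, the relation $\le$, and measurements with their types. If there is a morphism from $X$ to $Y$, we say that $X$ *occurs* in $Y$ and write $X\sqsubseteq Y$.

Morphisms need not be injective. A bundle becomes a diagram when its messages are forgotten.

**Definition 2.** Draw an arc from a measurement $M$ to a measurement $M'$ if $x\le y$ for some $x\in M$ and $y\in M'$. The strongly connected components of this graph are the *blocks* of the diagram. The *overlap* is the largest number of measurements in a block, or $0$ if there are none.

Bounding the overlap does not bound the number of sessions, timed or untimed. Timed exchanges that are run one after another have overlap 1.

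Overlap 1 also covers a common situation without any assumption on scheduling. Suppose that each measurement lies on one strand, and that the strand sends nothing from its last measured node onwards. If an attack consists in completing one session, every other session can be cut off before its time check. A single measurement then remains.

### 2.2 Environments and Specifications

**Definition 3.** An *environment* $E$ consists of:

1. a set $L$ of locations and a travel time $\mathsf{td}:L\times L\to\mathbb R_{\ge0}$ that satisfies $\mathsf{td}(x,x)=0$ and the triangle inequality;
2. a location $\mathsf{loc}(p)$ for each participant $p$;
3. a region $R\subseteq L$ open to intruders;
4. for each test $\mu$, a set $T_\mu\subseteq\mathbb R^{m_\mu}$ that is invariant under adding the same real number to all coordinates.

A *specification* $\mathcal S$ is any class of environments.

A specification describes the situations in which we look for attacks, such as "the prover is far away, yet the test is passed". Travel times need not be symmetric, and $T_\mu$ may vary with the environment.

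An *event* is a pair $(x,t)\in L\times\mathbb R$. Events are preordered by

$$(x,t)\preceq(x',t')\quad\text{iff}\quad t'\ge t+\mathsf{td}(x,x').$$

**Definition 4.** A *realization* of a diagram in $E$ is a map $\rho$ from nodes to events such that:

1. nodes labelled $p$ are at $\mathsf{loc}(p)$, and $\mathsf{ti}$-nodes are in $R$;
2. $\rho(x)\preceq\rho(y)$ for every edge from $x$ to $y$;
3. the times of every measurement of type $\mu$ form a tuple in $T_\mu$.

A diagram is *feasible* for $\mathcal S$ if it has a realization in some $E\in\mathcal S$.

Realizations pull back along morphisms. Hence any diagram that occurs in a feasible diagram is feasible.

**Definition 5.** A specification is *semialgebraic* if its environments are indexed by a set $\Theta\subseteq\mathbb R^k$, their locations lie in some $\mathbb R^d$, and $\Theta$, $L$, $\mathsf{td}$, $\mathsf{loc}$, $R$ and the $T_\mu$ are given by first-order formulas over $(\mathbb R,+,\times,<,0,1)$, with the index as a parameter.

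The first-order theory of the reals is decidable, and an algebraic point can be computed in any nonempty definable set [3]. In particular, feasibility of a given diagram is decidable for a semialgebraic specification.

## 3 Timed Intruder Model

We use the intruders of [16]. Their strands send initially known values, and forward, concatenate, split, encrypt and decrypt messages. Further operations and equations may be added. We assume only that an intruder strand can be executed by any intruder, any number of times. In particular, the intruders share their initial knowledge, including the values that they invent.

A *timing* of a bundle in $E$ is a realization in which each intruder strand stays at one location. The *number of intruders* is the number of these locations. As in [16], intruders may compute in zero time and messages may be delayed.

**Definition 6.** The *causal diagram* $D(B)$ of a bundle $B$ keeps the participant nodes of $B$, the edges between them and the measurements. For each participant node $n$ that receives from an intruder, it also has:

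- a $\mathsf{ti}$-node $n^*$, with an edge from $n^*$ to $n$;
- an edge from a participant node $x$ to $n^*$ whenever $B$ has a path from $x$ to $n$ whose inner nodes are intruder nodes, there being at least one.

Two bundles are *equivalent* if they have the same participant strands and the same causal diagram.

This refines the equivalence of [16] by recording which messages were supplied by an intruder.

A *run* is an acyclic diagram in which every $\mathsf{ti}$-node has exactly one outgoing edge and no edge joins two $\mathsf{ti}$-nodes. The diagram $D(B)$ is a run, and it has the same overlap as $B$.

**Lemma 1.** *Let $E$ be an environment and $I\subseteq R$. Some bundle equivalent to $B$ has a timing in $E$ with its intruders in $I$ if and only if $D(B)$ has a realization in $E$ with its $\mathsf{ti}$-nodes in $I$.*

*Proof.* Let $B'$ be equivalent to $B$. Sending each $n^*$ to the intruder node from which $n$ receives gives a morphism from $D(B)=D(B')$ to $B'$. A timing of $B'$ pulls back along it.

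Conversely, let $\rho$ realize $D(B)$. For each $n^*$, let $Z_n$ be the set of intruder nodes from which $n$ is reached through intruder nodes only. This is a union of initial segments of strands. Replace the intruder part of $B$ by one private copy of each $Z_n$, with its incoming edges, and let that copy supply $n$. The result is an equivalent bundle.

Place the whole copy of $Z_n$ at the event $\rho(n^*)$. Its internal edges are respected, and so is its edge to $n$. Every edge entering it comes from a predecessor of $n^*$ in $D(B)$, and is respected too. ∎

An *attack condition* for a protocol is any set of its bundles that is closed under equivalence. Examples are "this verifier session completes" and "this listener strand receives the secret". A *timed attack* under $\mathcal S$ is a bundle in the set that has a timing in some $E\in\mathcal S$.

## 4 Causal Completeness

By Lemma 1, everything physical about a bundle $B$ is decided by the run $D(B)$. We can therefore pose our problem without mentioning messages.

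*Causal Completeness Problem:*

> Given a specification $\mathcal S$ and a bound $c\ge1$, is there a finite set $\mathcal O$ of diagrams such that a run of overlap at most $c$ is feasible exactly when no member of $\mathcal O$ occurs in it? Is there a number $N$ such that every feasible run of overlap at most $c$ can be realized with at most $N$ intruder locations?

### 4.1 Completeness Proof

Fix $\mathcal S$ and $c$. We cut a run into stages with one block each, and collapse every stage to a graph of bounded size. We then show that these small graphs can be scheduled, unless a small infeasible pattern occurs in them.

*Typed graphs.* A *type* $\beta$ is a list of at most $c$ tests, possibly empty. Concatenate their participant lists to obtain $p_1,\dots,p_m$. We call the indices $1,\dots,m$ *marks*. In an environment, $T_\beta\subseteq\mathbb R^m$ denotes the product of the corresponding sets $T_\mu$.

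A *$\beta$-graph* is a finite directed graph whose nodes are coloured by participants, by $\mathsf{ti}$ or by marks. A mark may be used any number of times. Morphisms of $\beta$-graphs preserve colours and $\le$, and we again write $\sqsubseteq$. For $t\in T_\beta$, a *realization at $(E,t)$* satisfies conditions 1 and 2 of Definition 4 and sends every node of colour $i$ to $(\mathsf{loc}(p_i),t_i)$. A *forest* is an acyclic graph in which each node has at most one outgoing edge, so that edges point towards the roots.

A *family* is a finite set of typed graphs, taken up to isomorphism. We write $\mathcal F\sqsubseteq\mathcal F'$ if each member of $\mathcal F$ occurs in some member of $\mathcal F'$ of the same type.

A family defines a diagram $\widehat{\mathcal F}$ as follows. In each member, merge the nodes that carry the same mark, and add an isolated node for each unused mark. Label mark $i$ by $p_i$, and declare the measurements listed by the type. Then take the disjoint union of the members. Two facts follow directly:

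- $\widehat{\mathcal F}$ has a realization in $E$ if and only if each member has a realization at $(E,t)$ for some $t$ of its own.
- $\mathcal F\sqsubseteq\mathcal F'$ implies $\widehat{\mathcal F}\sqsubseteq\widehat{\mathcal F'}$.

We call $\mathcal F$ feasible if $\widehat{\mathcal F}$ is feasible.

*A Solution for the Causal Completeness Problem:* Let $\mathcal O_h$ be the set of infeasible families of forests with at most $h$ nodes in total. This set is finite. We will show that $\{\widehat{\mathcal F}:\mathcal F\in\mathcal O_h\}$ is a solution for a suitable $h$, and we will show how to recognize such an $h$.

Call a typed graph *simple* if it is acyclic, each $\mathsf{ti}$-node has exactly one outgoing edge, and no edge joins two $\mathsf{ti}$-nodes.

**Lemma 2.** *For every run $X$ of overlap at most $c$ there is a family $\mathcal X$ of simple graphs, each no larger than $X$, with $\widehat{\mathcal X}\sqsubseteq X$. Realizations of all its members in one environment combine into a realization of $X$ with no further intruder locations.*

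*Proof.* Number the blocks $1,\dots,k$ in a topological order. The *stage* of a participant node $x$ is the largest $j$ such that $y\le x$ for some node $y$ of block $j$, or $0$ if there is none. A $\mathsf{ti}$-node has the stage of its successor. Stages do not decrease along edges, and the nodes of block $j$ have stage $j$.

Let $X_j$ be the subgraph induced on stage $j$. Its type lists the measurements of block $j$, and their nodes are coloured by the corresponding marks. The graph $X_0$ has the empty type. The family $\mathcal X=\{X_0,\dots,X_k\}$ consists of simple graphs, and $\widehat{\mathcal X}\sqsubseteq X$.

Given realizations of the $X_j$ in one environment, delay that of $X_j$ by $jH$. The tests still hold, by translation invariance. For large $H$, the finitely many edges between stages are respected. ∎

The next lemma collapses a graph of any size to one of bounded size without creating small forests. The collapsed graph may have cycles.

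**Lemma 3.** *From $h$ one can compute a number $b_h$ with the following property. For every $\beta$-graph $G$ there is a $\beta$-graph $Q$ with at most $b_h$ nodes such that $G\sqsubseteq Q$, and every $\beta$-forest with at most $h$ nodes that occurs in $Q$ also occurs in $G$.*

*Proof.* Let $\mathcal T$ be the finite set of $\beta$-trees with at most $h$ nodes. For a node $x$ of $G$, let $S(x)$ be the set of trees in $\mathcal T$ that have a morphism to $G$ sending the root to a node $\le x$.

The nodes of $Q$ are the pairs $(\text{colour of }x,\,S(x))$, coloured by their first component. There is an edge from $(a,S)$ to $(a',S')$ whenever $S\subseteq S'$. The size of $Q$ is at most $2^{|\mathcal T|}$ times the number of colours. Let $b_h$ be the largest such bound over all types. Since $x\le y$ implies $S(x)\subseteq S(y)$, we have $G\sqsubseteq Q$.

We claim that if $\tau\in\mathcal T$ has a morphism to $Q$ sending its root to $(a,S)$, then $\tau\in S$. The proof is by induction on $\tau$. The root of each immediate subtree $\tau_i$ goes to some $(a_i,S_i)$ with $S_i\subseteq S$. By induction, $\tau_i\in S$. Choose $x$ in $G$ with colour $a$ and $S(x)=S$. Each $\tau_i$ maps to $G$ with its root $\le x$. Sending the root of $\tau$ to $x$ completes a morphism from $\tau$ to $G$, so $\tau\in S$.

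Applying the claim to each tree of a forest proves the lemma. ∎

*Schedules.* A cycle in $Q$ stands for an arbitrarily long conversation. We now describe, with a bounded amount of data, how to make room for it.

A *cluster* of $Q$ is a strongly connected component that contains a node not coloured $\mathsf{ti}$. Nodes outside all clusters are *loose*, and they all have colour $\mathsf{ti}$. In each cluster $C$ fix an *anchor* $a_C$. It is a marked node if $C$ has one, and a node coloured by a participant otherwise.

**Definition 7.** Let $K\ge1$. A *$K$-schedule* of a $\beta$-graph $Q$ in $E$ consists of:

- a vector $t\in T_\beta$;
- a location $y_u$ for each node $u$ of a cluster, which lies in $R$ if $u$ has colour $\mathsf{ti}$ and is dictated by the colour otherwise;
- numbers $s_C$ and $\delta_C\ge0$ for each cluster $C$;
- an event $z_{u,C}\in R\times\mathbb R$ for each loose node $u$ and cluster $C$ with $u\le C$.

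Put $\mathrm{in}_C=(y_{a_C},s_C)$ and $\mathrm{out}_C=(y_{a_C},s_C+K\delta_C)$. We require:

- **(S1)** $\mathsf{td}(y_u,y_w)\le\delta_C$ for all $u,w\in C$;
- **(S2)** $\delta_C=0$ and $s_C=t_i$ whenever $C$ contains a node of colour $i$;
- **(S3)** $\mathrm{out}_{C'}\preceq\mathrm{in}_C$ for distinct clusters $C'\le C$;
- **(S4)** $z_{u,C}\preceq\mathrm{in}_C$, and $\mathrm{out}_{C'}\preceq z_{u,C}$ for every cluster $C'\le u$.

A schedule uses at most $|Q|^2$ intruder locations, whatever the value of $K$. A $K$-schedule is also a $K'$-schedule for every real $K'$ with $1\le K'\le K$.

**Lemma 4.** *Let $K$ be an integer and let $G\sqsubseteq Q$ be a simple graph with fewer than $K$ nodes. Every $K$-schedule of $Q$ in $E$ gives a realization of $G$ at $(E,t)$ that uses only the intruder locations of the schedule.*

*Proof.* Let $f$ be a morphism from $G$ to $Q$. Number the nodes of $G$ as $1,2,\dots$ in a topological order. If node $x$ has number $j$ and $f(x)$ lies in a cluster $C$, put

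$$\rho(x)=(y_{f(x)},\;s_C+j\delta_C).$$

Since $1\le j\le K-1$, condition (S1) gives $\mathrm{in}_C\preceq\rho(x)\preceq\mathrm{out}_C$. If $f(x)$ is loose, then $x$ is a $\mathsf{ti}$-node. Its unique successor is not a $\mathsf{ti}$-node, so it is mapped into some cluster $C$. Put $\rho(x)=z_{f(x),C}$.

An edge mapped inside one cluster is respected by (S1), and an edge mapped between two clusters by (S3). Every other edge has exactly one end mapped to a loose node, and is respected by (S4). Marked nodes have the right times by (S2). ∎

The converse step is the centre of the proof. To obtain a schedule it is enough to realize one forest, even though that realization may use a different intruder for each $\mathsf{ti}$-node.

**Lemma 5.** *For every $\beta$-graph $Q$ and integer $K\ge1$ there is a $\beta$-forest $F\sqsubseteq Q$ such that every realization of $F$ at $(E,t)$ yields a $K$-schedule of $Q$ in $E$.*

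*Proof.* We first unroll $Q$ into an acyclic graph $Y$.

- For each cluster $C=\{a_C,u_2,\dots,u_l\}$, take a directed path $W_C$ of fresh copies of the nodes in the sequence $a_C\,(u_2\cdots u_l\,a_C)^K$. It consists of $K$ *rounds*, each leading from a copy of the anchor to the next one.
- For distinct clusters $C'\le C$, join the last node of $W_{C'}$ to the first node of $W_C$.
- For each loose $u$ and cluster $C$ with $u\le C$, add a copy $(u,C)$ of $u$. Give it an edge to the first node of $W_C$, and an edge from the last node of $W_{C'}$ for each cluster $C'\le u$.

Then $Y$ is acyclic, $Y\sqsubseteq Q$, and every $\mathsf{ti}$-node of $Y$ has exactly one outgoing edge.

Next we unfold $Y$ into a forest $F$. Its nodes are the directed paths of $Y$, each coloured like its first node. It has an edge from $y_0y_1\cdots y_k$ to $y_1\cdots y_k$ whenever $k\ge1$. Taking first nodes shows that $F\sqsubseteq Y\sqsubseteq Q$.

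Let $\sigma$ realize $F$ at $(E,t)$. For each node $y$ of $Y$ we choose a path $\pi(y)$ starting at $y$, working in reverse topological order.

- If $y$ is not a $\mathsf{ti}$-node, $\sigma$ places all paths starting at $y$ at the same location. Choose one with the earliest time.
- If $y$ is a $\mathsf{ti}$-node with successor $y'$, choose $\pi(y)=y\,\pi(y')$.

Put $\rho(y)=\sigma(\pi(y))$. For every edge from $y$ to $y'$ we have

$$\rho(y)\;\preceq\;\sigma(y\,\pi(y'))\;\preceq\;\sigma(\pi(y'))=\rho(y').$$

The first step holds by the choice of $\pi(y)$, and the second is an edge of $F$. Thus $\rho$ realizes $Y$ at $(E,t)$.

Finally we read off the schedule. Let $s_C$ be the time of the first node of $W_C$. Choose a round of $W_C$ of least duration, and let $\delta_C$ be that duration. For $u\in C$, let $y_u$ be the location of its copy in that round. Put $z_{u,C}=\rho((u,C))$.

The chosen round is a closed walk through all the $y_u$, with total travel time at most $\delta_C$. Any ordered pair of these locations is joined by a portion of the closed walk, so the triangle inequality gives (S1).

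If $C$ contains a marked node, its anchor is marked. The two ends of $W_C$ then have the same time, and hence so do all nodes of $W_C$. This gives (S2).

The first node of $W_C$ is at $\mathrm{in}_C$. Its last node is at the same location, at time at least $s_C+K\delta_C$. The remaining edges of $Y$ therefore give (S3) and (S4). ∎

Let $\mathbb Q_h$ be the finite set of families $\mathcal Q$ whose members have at most $b_h$ nodes each, and for which no $\mathcal F\in\mathcal O_h$ satisfies $\mathcal F\sqsubseteq\mathcal Q$. Call $h$ *adequate* if, for every $\mathcal Q\in\mathbb Q_h$ and every integer $K\ge1$, there is one environment in $\mathcal S$ in which all members of $\mathcal Q$ have $K$-schedules.

We use Kruskal's theorem [13] in the following form. In every infinite sequence of finite rooted trees labelled from a finite set, some tree has an injection into a later one that preserves labels and the ancestor relation.

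**Lemma 6.** *Some $h$ is adequate. If $\mathcal S$ is semialgebraic, an adequate $h$ can be computed, together with $\mathcal O_h$ and $\mathbb Q_h$.*

*Proof.* Encode a family of forests as a single tree. The root has a special label. It has one child for each member, labelled by the type of that member, and the children of this child are the roots of the member. An injection as in Kruskal's theorem between two such codes shows that the first family is $\sqsubseteq$ the second. Hence $\sqsubseteq$ is a well-quasi-order on families of forests.

It follows that there are finitely many infeasible families of forests such that every infeasible family of forests lies above one of them. Take $h$ large enough for $\mathcal O_h$ to contain them all.

Let $\mathcal Q\in\mathbb Q_h$ and $K\ge1$. Apply Lemma 5 to each member of $\mathcal Q$, obtaining a family of forests $\mathcal F\sqsubseteq\mathcal Q$. If $\mathcal F$ were infeasible, some $\mathcal F_0\in\mathcal O_h$ would satisfy $\mathcal F_0\sqsubseteq\mathcal F\sqsubseteq\mathcal Q$, contrary to $\mathcal Q\in\mathbb Q_h$. So the members of $\mathcal F$ are realized in one environment, and Lemma 5 gives the schedules. Thus $h$ is adequate.

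Now let $\mathcal S$ be semialgebraic. Feasibility is decidable, so $\mathcal O_h$ and $\mathbb Q_h$ are computable from $h$. Since a schedule remains valid when $K$ is decreased, we may let $K$ range over the reals in the definition of adequacy. The number of unknowns in a schedule does not depend on $K$. The condition on each $\mathcal Q$ is therefore a single first-order sentence over the reals:

$$\forall K\ge1\;\;\exists\theta\in\Theta\;\;\exists\,\text{schedule data}:\ \text{(S1)–(S4) hold for each member of }\mathcal Q.$$

Hence adequacy is decidable. We try $h=1,2,\dots$ until it holds. ∎

We can now assemble the solution. Fix an adequate $h$, and let $g$ be the number of typed graphs with at most $b_h$ nodes, up to isomorphism. Put

$$\mathcal O=\{\widehat{\mathcal F}:\mathcal F\in\mathcal O_h\},\qquad N=g\,b_h^2,\qquad r=|\mathbb Q_h|.$$

Given an integer $K\ge1$, choose for each $\mathcal Q\in\mathbb Q_h$ an environment $E_{\mathcal Q}\in\mathcal S$ and $K$-schedules of the members of $\mathcal Q$ in it. Together these schedules use a set $I_{\mathcal Q}$ of at most $N$ intruder locations. In the semialgebraic case, these choices are computable as algebraic sample points.

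The members of $\mathcal O$ are infeasible, so none of them occurs in a feasible run. Conversely, let $X$ be a run of overlap at most $c$, with fewer than $K$ nodes, in which no member of $\mathcal O$ occurs. Take $\mathcal X$ from Lemma 2. No $\mathcal F\in\mathcal O_h$ satisfies $\mathcal F\sqsubseteq\mathcal X$, since this would give $\widehat{\mathcal F}\sqsubseteq\widehat{\mathcal X}\sqsubseteq X$.

Collapse each member of $\mathcal X$ by Lemma 3, obtaining a family $\mathcal Q$. By the same lemma, no $\mathcal F\in\mathcal O_h$ satisfies $\mathcal F\sqsubseteq\mathcal Q$. Thus $\mathcal Q\in\mathbb Q_h$. Lemma 4 realizes every member of $\mathcal X$ in $E_{\mathcal Q}$ with intruders in $I_{\mathcal Q}$, and Lemma 2 combines these into a realization of $X$. Since $K$ was arbitrary, we have proved the following.

**Theorem 1.** *Let $\mathcal S$ be any specification over finitely many participants and tests, and let $c\ge1$. There are a finite set $\mathcal O$ of infeasible diagrams and numbers $N$ and $r$ with the following properties.*

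1. *A run of overlap at most $c$ is feasible if and only if no member of $\mathcal O$ occurs in it.*
2. *For every $K$ there are at most $r$ pairs $(E,I)$, with $E\in\mathcal S$, $I\subseteq R$ and $|I|\le N$, such that every feasible run of overlap at most $c$ with fewer than $K$ nodes is realized in one of them, with its intruders in $I$.*

*If $\mathcal S$ is semialgebraic, then $\mathcal O$, $N$ and $r$ are computable from $\mathcal S$ and $c$, and the pairs are computable from $\mathcal S$, $c$ and $K$.*

Lemma 1 transfers the theorem to protocols.

**Corollary 1.** *With $\mathcal S$, $c$, $\mathcal O$ and $N$ as in Theorem 1, the following are equivalent for every protocol and every attack condition.*

1. *There is a timed attack of overlap at most $c$.*
2. *There is such an attack with at most $N$ intruders.*
3. *Some untimed bundle $B$ of overlap at most $c$ satisfies the attack condition, and no member of $\mathcal O$ occurs in $D(B)$.*

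The patterns are sound at every overlap. If one of them occurs in the causal diagram of each untimed attack, there is no timed attack at all.

For a single measurement, the characterization also has a simple operational form.

**Corollary 2.** *Let $\mathcal S$ be a specification and $\mu$ a test. There are finitely many $(\mu)$-graphs $Q_1,\dots,Q_k$, computable if $\mathcal S$ is semialgebraic, such that a run with exactly one measurement, of type $\mu$, is feasible if and only if it occurs, as a $(\mu)$-graph, in some $Q_i$.*

*Proof.* Take $c=1$, an adequate $h$, and the $(\mu)$-graphs $Q$ with $\{Q\}\in\mathbb Q_h$. Lemma 3 maps a feasible run to one of them. The converse follows from adequacy and Lemma 4. ∎

The nodes of $Q_i$ can be read as *phases*. Each step takes place in a phase of its own colour, and phases do not decrease along a strand. A message received in phase $q$ must be available in one of two ways. Either a participant sent it in a phase $\le q$, or it is derivable from the messages sent in phases $\le u$, for some $\mathsf{ti}$-phase $u\le q$. This is an untimed Dolev-Yao model with finitely many knowledge sets.

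### 4.2 Deciding Completeness

Let $\mathcal S$ and $\mathcal S'$ have the same participants and tests. Call $\mathcal S'$ *complete for $\mathcal S$ at overlap $c$* if, for every protocol and attack condition, a timed attack of overlap at most $c$ under $\mathcal S$ implies one under $\mathcal S'$. Reductions to special topologies or special intruder placements are statements of this kind.

**Lemma 7.** *$\mathcal S'$ is complete for $\mathcal S$ at overlap $c$ if and only if every run of overlap at most $c$ that is feasible for $\mathcal S$ is feasible for $\mathcal S'$.*

*Proof.* The "if" direction follows from Lemma 1. For the converse, we build a protocol that enforces a given run $X$. We use the standard free message algebra.

Give each participant node $x$ of $X$ a key $k_x$ unknown to the intruders, and a strand at its participant that does the following:

1. it receives $k_y$ for each participant predecessor $y$ of $x$;
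2. for each $\mathsf{ti}$-predecessor $z$ of $x$, it receives the tuple $\{\mathsf t,k_{y_1},\dots,k_{y_l}\}$, where $\mathsf t$ is a public constant and $y_1,\dots,y_l$ are the predecessors of $z$;
3. it sends $k_x$.

Put the measurements on the send nodes. The attack condition is that the participant strands are exactly these, and that all of them complete.

Let $B$ be the bundle in which keys are delivered directly and intruders assemble the tuples. Collapsing each strand to its node of $X$ shows that $D(B)\sqsubseteq X$, and $B$ has the same overlap as $X$.

Let $B'$ be any bundle satisfying the attack condition. No participant sends the messages of step 2, so an intruder supplies each of them. Also, only one participant node sends a message containing $k_y$. Mapping each $x$ to its send node, and each $z$ to the $\mathsf{ti}$-node supplying its tuple, therefore shows that $X\sqsubseteq D(B')$.

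By Lemma 1, under any specification this protocol has a timed attack exactly when $X$ is feasible. In that case it has one with the same overlap as $X$. ∎

**Theorem 2.** *Given semialgebraic specifications $\mathcal S$ and $\mathcal S'$ over the same finitely many participants and tests, and given $c\ge1$, it is decidable whether $\mathcal S'$ is complete for $\mathcal S$ at overlap $c$. One can also compute the least $n$ such that, for every protocol and attack condition, a timed attack under $\mathcal S$ of overlap at most $c$ implies one with at most $n$ intruders and overlap at most $c$.*

*Proof.* Compute the set $\mathcal O'$ of Theorem 1 for $\mathcal S'$. Suppose that a run $X$ of overlap at most $c$ is feasible for $\mathcal S$ but not for $\mathcal S'$. Then there is a morphism $f$ from some $O\in\mathcal O'$ to $X$.

Let $X'$ consist of the image of $f$ and the successors of the $\mathsf{ti}$-nodes in that image. Give it an edge from each participant node to each of its nodes that is strictly later in $X$, and an edge from each $\mathsf{ti}$-node to its successor. Keep the measurements that are images of those of $O$.

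Then $X'$ is a run with the order induced from $X$. It has overlap at most $c$ and at most $2|O|$ nodes, and $O\sqsubseteq X'\sqsubseteq X$. So $X'$ is also feasible for $\mathcal S$ but not for $\mathcal S'$. By Lemma 7, completeness is decided by testing the finitely many runs of at most this size.

For the second claim, let $\mathcal S_n$ consist of the environments of $\mathcal S$ with $R$ replaced by any subset of at most $n$ points. This specification is semialgebraic. Test $n=0,1,\dots$ until $\mathcal S_n$ is complete for $\mathcal S$ at overlap $c$. By Theorem 1, this happens for some $n\le N$. ∎

## 5 Examples and Limits

*Distance Bounding.* Let $\mathcal S$ allow all symmetric topologies, with $R=L$. The single test is on two nodes $s\le e$ of the verifier $v$. It holds when the elapsed time is less than $2\,\mathsf{td}(\mathsf{loc}(v),\mathsf{loc}(p))$, that is, when the prover $p$ seems closer than it is.

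For runs with one such measurement, a single pattern suffices: a node of $p$ between $s$ and $e$. This pattern is clearly infeasible. If it does not occur, put $p$ at distance 1 from $v$ and everyone else at $v$. Give time 0 to the nodes between $s$ and $e$. Give distinct negative integer times to the nodes that are not $\ge s$, and distinct positive integer times to the rest, in topological order. This is a realization. We recover, in strand form, the characterization of Mauw et al. [14].

*Secure Positioning.* Let three verifiers $v_1,v_2,v_3$ form any triangle in the plane. The claimed position $x_0$ is any interior point, the prover $p$ is anywhere else, and intruders may be anywhere. One test with six nodes requires the round trip $(s_i,e_i)$ of each $v_i$ to take at most $2|v_i-x_0|$.

The pattern with a node of $p$ between $s_i$ and $e_i$ for every $i$ is infeasible. Indeed, if $x\ne x_0$ and $|v_i-x|\le|v_i-x_0|$ for all $i$, then $(v_i-x_0)\cdot(x-x_0)>0$ for all $i$. This is impossible when $x_0$ lies in the triangle, and it is the principle of verifiable multilateration [5]. With $\mathsf{ti}$ in place of $p$ the pattern is feasible, which reflects the known collusion attacks [6].

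Further patterns arise when a message of one verifier is used in the exchange of another. Theorem 1 shows that, at any fixed overlap, a finite computable list covers all triangles and all claimed positions at once. We have not computed that list.

### 5.1 Limits of the Solution

The bound $N$ must depend on more than the number of participants. Let $E_\Delta$ be the Euclidean plane with participants $p=(0,0)$, $q_1=(-1,0)$ and $q_2=(1,0)$. Intruders are confined to $R=\{x:|x|\ge\sqrt2\}$. The single test, on two nodes $(s,e)$ of $p$, requires the elapsed time to be at most $\Delta$.

**Proposition 1.** *For every $k$ and all sufficiently large $\Delta$, some run with one measurement is realizable in $E_\Delta$, but only with at least $k$ intruder locations.*

*Proof.* For $x\in R$ we have $|x-q_1|^2+|x-q_2|^2=2|x|^2+2\ge6$, with equality on the boundary circle. Choose $x_1,\dots,x_k$ on that circle so that $\alpha_i=|x_i-q_1|$ strictly increases with $i$, and put $\gamma_i=|x_i-q_2|$. Choose $\eta>0$ such that

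$$(\alpha_i+\eta)^2+(\gamma_j+\eta)^2<6\qquad\text{for all }i<j.$$

A chain from $p$ to $p$ with $u$ excursions to $q_1$ and $w$ excursions to an intruder has least duration $2u+2\sqrt2\,w$. As $\sqrt2$ is irrational, these numbers meet every interval of length $\eta$ that lies far enough to the right.

Put $t_0=\Delta-\sqrt2$. For large $\Delta$ and each $i$, we can thus choose two chains starting at $s$. One ends at a $q_1$-node and has least duration in $[t_0-\alpha_i-\eta,\;t_0-\alpha_i]$. The other ends at a $q_2$-node and has least duration in $[t_0-\gamma_i-\eta,\;t_0-\gamma_i]$. Join both ends to a $\mathsf{ti}$-node $z_i$, and join $z_i$ to $e$.

This run is realized with $s$ at time 0, each $z_i$ at $(x_i,t_0)$, and $e$ at time $\Delta$. In any realization with $s$ at time 0, the node $z_i$ has time at most $t_0$. Its location $x$ therefore satisfies $|x-q_1|\le\alpha_i+\eta$ and $|x-q_2|\le\gamma_i+\eta$. By the choice of $\eta$, no point of $R$ serves two different indices. ∎

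The next two propositions show that both restrictions in Theorem 1 are needed.

**Proposition 2.** *Let $\mathcal S=\{E_1\}$. If the overlap is unrestricted, no finite set of forbidden diagrams characterizes the feasible runs, and no bounded number of intruders suffices.*

*Proof.* A *ladder* of length $n$ has measurements $(s_j,e_j)$ for $1\le j\le n$, with edges from $s_j$ to $e_j$ and from $s_{j+1}$ to $e_j$. It forces $e_n$ to occur at most $n$ time units after $s_1$, and it allows equality. Replacing the timeout in Proposition 1 by a ladder shows that the number of intruders is unbounded.

Now take a ladder of length $2n$, and add a chain from $s_1$ to $e_{2n}$ with $n+1$ excursions to $q_1$. This run is infeasible. It becomes feasible if any one $q_1$-node is relabelled $p$. A diagram with at most $n$ nodes that occurs in the run misses some $q_1$-node, and so occurs in a feasible run as well. No diagram of that size can be used to exclude it, and $n$ is arbitrary. ∎

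**Proposition 3.** *Let $v$ and $p$ be at distance 1 on a line, with one test requiring a round trip at $v$ to take at most 2. Let any further participants be anywhere on the line. Even for one measurement, the size of the forbidden diagrams cannot be bounded independently of the number of participants.*

*Proof.* Take participants $v=p_0,p_1,\dots,p_n=p$ with $n\ge2$, and one measurement $(s,e)$. For each $j\in\{1,\dots,n\}$, add a separate chain from $s$ to $e$ whose inner nodes alternate between $p_{j-1}$ and $p_j$ for $2n+1$ steps. Some pair $p_{j-1},p_j$ is at distance at least $1/n$, so this run is infeasible.

If the $j$th chain is deleted, the run becomes feasible: put $p_0,\dots,p_{j-1}$ at $v$ and the others at $p$. A diagram with fewer than $n$ nodes that occurs in the run misses the interior of some chain, and so occurs in a feasible run. ∎

## 6 Related and Future Work

Nigam, Talcott and Urquiza [16] posed the Timed Intruder Completeness Problem, building on timed intruder models such as that of Basin et al. [2]. Our bundles and timing constraints follow theirs, and Lemma 1 adapts their idea of deriving a message at one place, separately for its recipient. Their bound of one intruder per participant is explicit and holds at every overlap, but it requires unrestricted placement. Theorem 1 allows any placement restriction, and it also removes the timestamps and the positions of the participants.

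Mauw et al. [14] introduced verification without time and location, for distance bounding. Chothia et al. [7] and Debant et al. [8] reduced classes of attacks on proximity to fixed scenarios that can be encoded with phases. Gil-Pons et al. [11] analysed protocols under the distant-attacker assumption, and Rowe et al. [17] gave a causal analysis of distance bounding in strand spaces. These works provide small explicit characterizations and tool support. The results of [8,14] also allow arbitrarily many honest locations, which by Proposition 3 a general finite-pattern theorem cannot do. To our knowledge, no earlier result covers arbitrary topology classes and tests, or derives such characterizations automatically.

Aparicio-Sánchez et al. [1] keep time in the model and pass the constraints of each explored execution to an SMT solver, as the prototype of [16] does. In our approach, the arithmetic is done once for each specification and overlap bound, before any protocol is considered.

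Several of our tools are known. The unfolding in Lemma 5 is a tree duality argument in the sense of Feder and Vardi [9]. Finite dualities given by forests were studied by Foniok et al. [10]. Lemma 3 is a filtration, as in modal logic [4]. The well-quasi-ordering of labelled forests under monotone maps is a standard consequence of Kruskal's theorem [18], and van der Meyden [15] used well-quasi-orders to obtain finite bases for queries on partially ordered data. Enumerating obstructions until their complement passes a test follows Valk and Jantzen [20] and Goubault-Larrecq [12]. What we add is the reduction of physical feasibility to this setting, and the schedules. The schedules give both the decidable stopping test and the bound on the number of intruders.

Our algorithm is not meant to be run as it stands. Its complexity is open, as is a practical way to find the patterns for secure positioning. It would also be useful to extend the effective result to moving participants, to intruders with computation costs, and to equivalence properties.

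## References

1. D. Aparicio-Sánchez, S. Escobar, C. Meadows, J. Meseguer, and J. Sapiña. Protocol analysis with time. In *INDOCRYPT*, 2020. arXiv:2010.13707.
2. D. Basin, S. Čapkun, P. Schaller, and B. Schmidt. Formal reasoning about physical properties of security protocols. *ACM Trans. Inf. Syst. Secur.*, 14(2), 2011.
3. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
4. P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
5. S. Čapkun and J.-P. Hubaux. Secure positioning in wireless networks. *IEEE J. Sel. Areas Commun.*, 24(2), 2006.
6. N. Chandran, V. Goyal, R. Moriarty, and R. Ostrovsky. Position based cryptography. In *CRYPTO*, 2009.
7. T. Chothia, J. de Ruiter, and B. Smyth. Modelling and analysis of a hierarchy of distance bounding attacks. In *USENIX Security*, 2018.
8. A. Debant, S. Delaune, and C. Wiedling. A symbolic framework to analyse physical proximity in security protocols. In *FSTTCS*, 2018.
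9. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.*, 28(1), 1998.
10. J. Foniok, J. Nešetřil, and C. Tardif. Generalised dualities and maximal finite antichains in the homomorphism order of relational structures. *European J. Combin.*, 29(4), 2008.
11. R. Gil-Pons, R. Horne, S. Mauw, A. Tiu, and R. Trujillo-Rasua. Is Eve nearby? Analysing protocols under the distant-attacker assumption. In *CSF*, 2022.
12. J. Goubault-Larrecq. On a generalization of a result by Valk and Jantzen. Research report, LSV, ENS Cachan, 2009.
13. J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. Amer. Math. Soc.*, 95, 1960.
14. S. Mauw, Z. Smith, J. Toro-Pozo, and R. Trujillo-Rasua. Distance-bounding protocols: verification without time and location. In *IEEE Symposium on Security and Privacy*, 2018.
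15. R. van der Meyden. The complexity of querying indefinite data about linearly ordered domains. *J. Comput. Syst. Sci.*, 54(1), 1997.
16. V. Nigam, C. Talcott, and A. A. Urquiza. Towards the automated verification of cyber-physical security protocols: bounding the number of timed intruders. In *ESORICS*, 2016. arXiv:1605.08563.
17. P. D. Rowe, J. D. Guttman, and J. D. Ramsdell. Assumption-based analysis of distance-bounding protocols with CPSA. In *Logic, Language, and Security*. Springer, 2020.
18. V. L. Selivanov. Boolean hierarchies of partitions over a reducible base. *Algebra and Logic*, 43(1), 2004.
19. F. J. Thayer, J. C. Herzog, and J. D. Guttman. Strand spaces: proving security protocols correct. *J. Computer Security*, 7, 1999.
20. R. Valk and M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica*, 21, 1985.
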